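# Central Differential Privacy over the Air Against a Base Station with Any Number of Antennas

Claude

*Autonomous unpublished manuscript*

*Abstract*—Over-the-air federated learning (AirFL) hides each device's update in a superposition of signals. A curious base station (BS) with many antennas can undo this superposition, which appears to leave only the poor accuracy of local differential privacy (DP). We prove that this loss is avoidable. Unless the devices split into two groups with exactly orthogonal channels, they can convey the sum of their inputs while revealing arbitrarily little else. This holds for any number of antennas and any positive power, without keys, feedback or computational assumptions, and the condition on the channel is necessary. The accuracy of central DP is therefore attainable against the BS itself. We also prove that private randomness at the devices is indispensable. For every channel matrix, we determine up to universal constants the minimax error of all protocols that rely on channel noise alone. Under Rayleigh fading with $n$ devices and $m$ antennas, their squared error exceeds the central one by a factor of order $\min\{m,n\}$. Finally, we show that secure aggregation has exactly $(n-m)^+/(n-1)$ degrees of freedom for almost every channel.

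## I. INTRODUCTION

Federated learning trains a shared model from updates computed at many wireless devices (WDs). In AirFL, the WDs transmit simultaneously and the channel adds their updates. A single-antenna BS sees only a noisy sum, so channel noise can provide DP "for free" [2], and any artificial noise (AN) injected by one WD protects all of them [3].

A multi-antenna BS sees more than the sum. Liu *et al.* [4] showed that a curious BS can use separate combiners to extract individual updates, and that linear transceivers then need AN. Liang *et al.* [1] argued that DP is a perk requiring no AN, but their BS is trusted and only the final model is released. Later work refines the analysis or optimizes the AN of particular transceivers [5], [6]. These results do not determine what *arbitrary* protocols can achieve against the BS.

Secure aggregation would remove the need for trust, but its standard implementation uses key agreement and computational assumptions [7]. Physical-layer schemes [8], [9] instead exploit a receiver that observes a noisy sum. Their premise fails when $m\ge n$, the regime used for beamforming in [1], since zero-forcing then gives the BS a separate noisy copy of every transmitted signal.

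We ask whether such a BS can be limited to learning the sum, and whether channel noise alone suffices. Our contributions are as follows.

- **Antennas do not prevent central DP.** Secure aggregation is possible, without feedback, if and only if the channel does not split into orthogonal groups (Theorem 3.1). The central Gaussian mechanism can thus be run against the BS. Combined with a theorem of Bitansky *et al.* [10], so can every finite central mechanism.
- **Channel noise alone is insufficient.** A semidefinite program determines the minimax error of all zero-AN protocols, including nonlinear and interactive ones (Theorem 4.1). Linear beamforming over several slots is optimal among them up to a constant.
- **Antennas cost airtime.** Secure aggregation has $(n-m)^+/(n-1)$ degrees of freedom. A single slot attains this value, and feedback cannot improve it (Theorem 5.1).

The first result rests on a private AND gate. Each WD sends either a random codeword or pure noise. We choose the rates so that the BS detects the codewords when all WDs send one, while a single noisy WD makes the whole received block look like noise.

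Sec. II gives the model. Sec. III constructs the aggregator, Sec. IV treats zero-AN protocols, and Sec. V studies airtime. Sec. VI discusses limitations.

*Notation*—Logarithms are natural. TV denotes total variation distance, $\mathsf H$ entropy and $\mathsf h$ differential entropy. The norm $\|\cdot\|$ is Euclidean or spectral. We write $M_{SS}$ for a principal submatrix and $r(S)=\sum_{i\in S}r_i$. The positive constants $c,C$ may change between occurrences and are universal unless stated otherwise.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Learning Protocol

There are $n\ge2$ WDs, which seek to minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. The basic step is *aggregation*: WD $i$ holds a clipped update $u_i\in\mathbb R^d$ with $\|u_i\|\le1$, and the BS estimates $s=\sum_iu_i$. The *error* of a protocol is $\sup_u(\mathbb E\|\hat s-s\|^2)^{1/2}$.

### B. Communication Model

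In slot $t\in[N]$, the BS receives
$$y_t=\sum_{i=1}^nh_ix_{i,t}+z_t,\qquad z_t\sim\mathcal{CN}(0,I_m)\ \text{i.i.d.}\tag{1}$$
The fading realization $\mathbf H=[h_1,\dots,h_n]$ is fixed and public, with nonzero columns. The power constraint is $\frac1N\sum_t\mathbb E|x_{i,t}|^2\le P$.

The *view* $V$ of the BS consists of all public randomness and $y_1,\dots,y_N$. The symbol $x_{i,t}$ may depend on WD $i$'s data, its private coins and the past view. Private coins are independent across WDs. A protocol is *one-shot* if it uses no feedback. It is *zero-AN* if it uses no private coins.

Let $e_i=h_i/\|h_i\|$ and $G_{ij}=e_i^He_j$, and define
$$\mu=\min_{\emptyset\ne S\subsetneq[n]}\ \sum_{i\in S,\,j\notin S}|G_{ij}|^2 .$$
The channel is *connected* if $\mu>0$. This holds almost surely whenever $\mathbf H$ has a density.

### C. Privacy Model

The WDs are honest. The BS follows the protocol but may analyze its entire view.

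*Definition 2.1 (User-Level Privacy):* Consider any two inputs that differ at one WD, with views $V,V'$. A protocol is $(\epsilon,\delta)$-DP if always $\Pr[V\in E]\le e^\epsilon\Pr[V'\in E]+\delta$ for every event $E$. It is $\rho$-zCDP [11] if always $D_\alpha(\mathbb P_V\|\mathbb P_{V'})\le\alpha\rho$ for every Rényi order $\alpha>1$.

The second notion is the form of guarantee used in [1].

*Definition 2.2 (Secure Aggregator):* A protocol with inputs $w_i\in[0,1]^k$ is a $(\zeta,\eta)$-secure aggregator if there are laws $\mathrm{Sim}(s)$ such that, for all inputs and $s=\sum_iw_i$,
$$\Pr[\|\hat s-s\|_\infty>\zeta]\le\eta,\qquad \mathrm{TV}(\mathbb P_V,\mathrm{Sim}(s))\le\eta .$$

## III. PRIVACY ANALYSIS

### A. Preliminaries

Set $\gamma=\min\{1,\frac P2\min_i\|h_i\|^2\}$ and
$$M=I+\gamma G,\qquad g=\frac{\gamma^2\mu}{2\|M\|^2}\le\frac12 .$$
After rescaling the symbols, one slot reads $y=\sum_ie_ix_i+z$. For independent $x_i\sim\mathcal{CN}(0,\gamma)$,
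$$I_S\triangleq I(x_S;y)=\log\det M-\log\det M_{S^cS^c}.$$

*Lemma 3.1 (Separating Rates):* Let $r_i=(\log M)_{ii}$, using the matrix logarithm. Then $r([n])=I_{[n]}$, and $r(S)\ge I_S+g$ for every nonempty $S\subsetneq[n]$.

*Proof:* The first claim is $\operatorname{tr}\log M=\log\det M$. For the second, let $T=S^c$. The function $\psi(x)=\log x+x^2/(2\|M\|^2)$ is concave on $(0,\|M\|]$, so $a^H\psi(M)a\le\psi(a^HMa)$ for every unit vector $a$. Summing over an eigenbasis of $M_{TT}$ gives
$$r(T)+\frac{\sum_{i\in T,\,j\in[n]}|M_{ij}|^2}{2\|M\|^2}\le\log\det M_{TT}+\frac{\sum_{i,j\in T}|M_{ij}|^2}{2\|M\|^2}.$$
Hence $r(T)\le\log\det M_{TT}-g$. Subtract this from $r([n])$. ∎

The rates $R_i=r_i-g/(2n)$ therefore satisfy
$$R([n])=I_{[n]}-\frac g2,\qquad R(S)\ge I_S+\frac g2\quad(\emptyset\ne S\subsetneq[n]).\tag{2}$$
Give WD $i$ a public codebook of $\lceil e^{N_0R_i}\rceil$ words of length $N_0$. An *active* WD sends a uniformly random codeword. An *inactive* WD sends fresh $\mathcal{CN}(0,\gamma)$ noise. Let $P_S$ be the law of the received block when the active set is $S$.

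*Lemma 3.2 (Private AND Gate):* Let $\mu>0$, $\eta\in(0,1)$ and $N_0\ge Cng^{-2}(n+\log(1/\eta))$. There are codebooks meeting the power constraint such that:

1) $\mathrm{TV}(P_S,P_\emptyset)\le\eta$ for every $S\ne[n]$;
2) a test decides whether $S=[n]$, with error probability at most $\eta$ for every $S$.

*Proof:* By (2), every proper subset of WDs transmits above its mutual information, so its codewords imitate noise. This is multiple-access resolvability [12], [13]. The full set transmits below its mutual information and is detectable. Appendix B gives the details. ∎

### B. User-Level Privacy Guarantee

*Theorem 3.1 (Secure Aggregation with Any Number of Antennas):* If $\mu>0$, then for all $P>0$, $k\ge1$ and $\zeta,\eta\in(0,1)$ there is a one-shot $(\zeta,\eta)$-secure aggregator with
$$N=\widetilde O\!\left(\frac{kn^4}{\zeta^2g^2}\right),$$
where $\widetilde O$ hides powers of $\log(kn/(\zeta\eta))$. If $\mu=0$, no aggregator has $\zeta<1$ and $\eta\le1/10$, even with feedback and unlimited airtime.

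*Proof:* Let $\mu>0$. For each coordinate, run $J=\lceil4n^2\zeta^{-2}\log(4k/\eta)\rceil$ gates, each with error parameter $\eta/(2kJ)$. In each gate, a WD whose coordinate is $w_i$ independently becomes active with probability $e^{-w_i/n}$. A similar use of exponentials appears in gossip algorithms [14]. All WDs are active with probability
$$p=\prod_ie^{-w_i/n}=e^{-s/n}\in[e^{-1},1].$$
Each received block is thus within TV distance $\eta/(2kJ)$ of $pP_{[n]}+(1-p)P_\emptyset$, which depends only on the sum. The blocks are independent, so secrecy follows.

Let $\hat p$ be the fraction of positive tests, clipped to $[e^{-1},1]$, and set $\hat s=-n\log\hat p$. All tests are correct except with probability $\eta/2$. By Hoeffding's inequality, all $k$ true fractions are within $\zeta/(en)$ of their means except with probability $\eta/2$. On these two events, $\|\hat s-s\|_\infty\le\zeta$.

Now let $\mu=0$, so that two groups $S,S^c$ occupy orthogonal receive subspaces. We use the cut-and-paste argument of [15]. After integrating out the private coins, the density of $V$ factors as $p_1(V,w_S)p_2(V,w_{S^c})$. Give one WD in each group a bit, set all other inputs to zero, and write $p_{ab}$ for the resulting density. Then
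$$\int\sqrt{p_{01}p_{10}}=\int\sqrt{p_{00}p_{11}} .$$
Secrecy makes the left side at least $1-2\eta$. Correctness makes the right side at most $2\sqrt\eta$. These bounds conflict when $\eta\le1/10$. ∎

*Remark 3.1:* Under i.i.d. Rayleigh fading, $\Pr[|G_{1i}|^2\le x]\le mx$. Hence $\mu\ge\min_{i\ne1}|G_{1i}|^2\ge1/(20mn)$ with probability at least $0.95$. Since $\|M\|\le n+1$, the airtime is then polynomial in $n$ and $1/\gamma$, and quadratic in $m$.

*Corollary 3.1 (Central Accuracy):* Let $\mu>0$, and suppose that releasing $s+\mathcal N(0,\sigma^2I_d)$ is $(\epsilon,\delta_0)$-DP. For every $\delta>\delta_0$ and $\xi>0$, a one-shot $(\epsilon,\delta)$-DP protocol has error at most $\sigma\sqrt d+\xi$. In particular, error $O(\sqrt{d\log(1/\delta)}/\epsilon)$ is attainable for $\epsilon\le1$ and $\delta\le1/2$.

*Proof:* Each WD adds $\mathcal N(0,\sigma^2I_d/n)$ to its update, clips the coordinates to $[-B,B]$, and rescales them to $[0,1]$. Apply Theorem 3.1. The view is within TV distance $\eta'=\eta+\Pr[\text{clipping}]$ of a post-processing of the Gaussian mechanism. It is therefore $(\epsilon,\delta_0+(1+e^\epsilon)\eta')$-DP. Take $B$ large, and then $\zeta$ and $\eta$ small. ∎

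Using one aggregator per round implements noisy clipped federated averaging against the BS, with the TV errors adding over rounds. More generally, the channel can replace a trusted curator for any finite task.

*Corollary 3.2 (Every Central Mechanism):* Let $\mu>0$, and let $\mathcal M$ be an $(\epsilon,\delta_0)$-DP mechanism with finitely many inputs and outputs. For every $\delta>\delta_0$ and $\xi>0$, there is a one-shot $(\epsilon,\delta)$-DP protocol whose output is within TV distance $\xi$ of that of $\mathcal M$ on every input.

*Proof:* Approximate $\mathcal M$ by a deterministic function of the data and a finite random seed held by WD 1. Lemma A.3 computes this function securely from a multiset of messages. That multiset is the sum of the WDs' message histograms. After rescaling, Theorem 3.1 with small enough $\zeta$ delivers this integer vector exactly, except with probability $\eta$. Compose the two simulators and make all errors small. ∎

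For example, let the local datasets range over a finite set, and let the losses be smooth and non-convex, with fixed Lipschitz constant, smoothness and initial gap. Apply Corollary 3.2 to the algorithm of Arora *et al.* [16], with its output finely rounded. For $\epsilon\le1$ and $n\epsilon/\sqrt{d\log(1/\delta)}$ sufficiently large, this gives
$$\mathbb E\|\nabla f(\hat\theta)\|=O\!\left(\Big(\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)^{2/3}\right)\tag{3}$$
against a curious BS with any number of antennas.

## IV. OPTIMAL TRANSCEIVERS WITHOUT ARTIFICIAL NOISE

### A. Problem Formulation

Let $\mathcal R_0(\rho)$ be the infimum error of zero-AN $\rho$-zCDP protocols, with arbitrary feedback and airtime. Define
$$\mathcal F=\Big\{\nu\in\mathbb R_+^n:\sum_i\nu_ie_ie_i^H\preceq I\Big\},\qquad\|a\|_{\mathbf H}^2=\max_{\nu\in\mathcal F}\sum_i\nu_ia_i^2,$$
$$K(\tau)=\min_{a\in\mathbb R^n}\big\{\tau\|a\|_{\mathbf H}+\|\mathbf 1-a\|_1\big\}.\tag{4}$$
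The two terms in (4) are the noise and the bias incurred by estimating $\sum_ia_iu_i$. The quantity $\chi=\|\mathbf 1\|_{\mathbf H}^2\in[1,\operatorname{rank}\mathbf H]$ acts as an effective number of antennas.

The norm $\|\cdot\|_{\mathbf H}$ is the support function of the compact convex set of those $v$ with $\sum_iv_i^2/\nu_i\le1$ for some $\nu\in\mathcal F$, where $0/0=0$. The minimax theorem therefore gives
$$K(\tau)=\max\Big\{\sum_iv_i:\ v\in[0,1]^n,\ \nu\in\mathcal F,\ \sum_i\frac{v_i^2}{\nu_i}\le\tau^2\Big\}.\tag{5}$$

### B. Optimal Solution

*Theorem 4.1 (Minimax Error from Channel Noise Alone):* For every $\mathbf H$, every $P>0$ and $d\ge C\rho$,
$$cK\big(\sqrt{d/\rho}\big)\le\mathcal R_0(\rho)\le\sqrt2\,K\big(\sqrt{d/\rho}\big).$$
If $\epsilon\le1$, $\delta\le c(\epsilon/n)^4$ and $d\ge C\epsilon^2$, every zero-AN $(\epsilon,\delta)$-DP protocol has error at least $cK(\sqrt d/\epsilon)$.

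*Proof:* We give the scheme here and the lower bounds in Appendix C. Let $a$ attain (4). Semidefinite duality yields the multicast beamforming relaxation [17]
$$\|a\|_{\mathbf H}^2=\min\{\operatorname{tr}W:\ W\succeq0,\ e_i^HWe_i\ge a_i^2\ \ \forall i\}.$$
Write an optimizer as $W=\sum_{l=1}^mb_lb_l^H$. For coordinate $j$ and slot $l$, WD $i$ sends
$$x_{i,l}=\frac{\sqrt\rho}2\cdot\frac{a_iu_{ij}\,e_i^Hb_l}{\|h_i\|\,e_i^HWe_i},$$
or zero if $a_i=0$. Replacing $u_i$ shifts the whole received signal by a vector of squared norm at most $\rho$. The protocol is thus $\rho$-zCDP.

The estimate $\frac2{\sqrt\rho}\operatorname{Re}\sum_lb_l^Hy_l$ has mean $\sum_ia_iu_{ij}$ and variance $2\|a\|_{\mathbf H}^2/\rho$, which gives the upper bound. Spreading each symbol over repeated slots meets any power constraint. ∎

*Corollary 4.1 (Rayleigh Fading):* Under i.i.d. Rayleigh fading, with probability at least $1-2e^{-\max\{m,n\}}$, for all $d\ge C\rho$,
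$$\mathcal R_0(\rho)^2=\Theta\!\left(\min\Big\{n^2,\ \min\{m,n\}\frac d\rho\Big\}\right).$$

*Proof:* Taking $a=0$ or $a=\mathbf 1$ in (4) gives the upper bound. Taking $\nu_i=1/\|G\|$ and constant $v$ in (5) gives $K(\tau)\ge\min\{n,\tau\sqrt{n/\|G\|}\}$. Finally, $\|G\|\le C(1+n/m)$ with the stated probability, by the norm bound for independent isotropic sub-Gaussian vectors [18, Thm. 4.6.1]. ∎

*Remark 4.1 (When AN Is Needed):* The central Gaussian mechanism has squared error $2d/\rho$. Whenever its error is nontrivial, the best zero-AN protocol therefore loses a factor of order $\min\{m,n\}$.

The loss carries over to learning. Let $f_i(\theta)=\phi(\theta)-u_i^T\theta$, where $\nabla\phi$ is the projection onto the ball of radius $2$. These losses are smooth and Lipschitz, and $n\nabla\phi(\hat\theta)$ estimates $s$ with error $n\|\nabla f(\hat\theta)\|$. Take Rayleigh fading with $m\ge n$ and $d\ge Cn\epsilon^2$, and $\epsilon,\delta$ as in Theorem 4.1. Every zero-AN algorithm then has worst-case $\mathbb E\|\nabla f(\hat\theta)\|^2\ge c$. In contrast, (3) tends to zero whenever $d\log(1/\delta)=o(n^2\epsilon^2)$.

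## V. AIRTIME ANALYSIS

*Theorem 5.1 (Degrees of Freedom):*

1) Let the columns indexed by $S$ form a basis of the range of $\mathbf H$. Every $(\zeta,\eta)$-secure aggregator with $\eta\le1/4$, even with feedback, satisfies
$$(1-4\eta)(n-1)k\log\frac1{3\zeta}\le N\Big[\sum_{i\notin S}\log(1+P\|h_i\|^2)-\log\det G_{SS}\Big]+k\log n+(n+1)\log2.\tag{6}$$
2) Let $m<n$ and $0<\kappa<\frac{n-m}{n-1}$. For almost every $\mathbf H$ there is $c>0$ such that, for all large $P$, a single slot gives a $(P^{-\kappa/2},e^{-P^c})$-secure aggregator with $k=2$.

*Proof:* See Appendices D and E. ∎

Thus, for almost every channel, the largest limit of $k\log(1/\zeta)/(N\log P)$ as $P\to\infty$ and $\zeta,\eta\to0$ is $(n-m)^+/(n-1)$.

Under Rayleigh fading with $m\ge2n$, Gram–Schmidt orthogonalization gives $\mathbb E[-\log\det G]\le n^2/m$. By (6), high-precision aggregation then typically needs $\Omega(m/n)$ slots per bit, at any power.

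## VI. CONCLUSIONS AND DISCUSSIONS

A curious BS can be limited to learning a sum whenever its channel is connected, however many antennas it has. Private randomness then yields the accuracy of central DP. Without it, Theorem 4.1 gives the unavoidable loss.

Theorem 3.1 is a feasibility result. Its airtime is polynomial but large, and its detector searches exponentially many codewords. It requires knowledge of the channel and the noise level, and it does not cover WDs that collude with the BS. For fixed $n$, our airtime bounds leave a gap between $m$ and $m^2$. Finally, Corollary 3.2 reduces the convergence–privacy trade-off to that of the central model. We do not determine whether the exponent $2/3$ in (3) is optimal there.

## APPENDIX A
## IMPORTANT LEMMAS

*Lemma A.1 (Kyng, Luh and Song [19]):* Let $b_i$ be complex vectors, and let $\xi_i$ be independent real random variables with finite support. Set $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(b_ib_i^H)^2\|$. Some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)b_ib_i^H\|\le4\sigma$.

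*Lemma A.2 (Van Trees Inequality [20]):* Let $\vartheta\in[-\frac12,\frac12]^d$ have independent coordinates with density $2\cos^2(\pi\vartheta_j)$. In a regular model with Fisher information $\mathcal I(\vartheta)$, every estimator satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\vartheta)+4\pi^2d}.$$

*Lemma A.3 (Universality of Shuffling [10]):* Let $F$ be an $n$-party function on a finite domain, and let $\eta>0$. Each party can independently encode its input as a bounded number of messages from a finite alphabet, so that the following hold. The multiset of all messages determines $F$ with error probability at most $\eta$, and it can be simulated from the value of $F$ within TV distance $\eta$.

Lemma A.3 is used only for Corollary 3.2 and its consequence (3).

## APPENDIX B
## PROOF OF LEMMA 3.2

Project the output onto the range of $\mathbf H$, of dimension $m'\le n$. The discarded part is independent noise. Let $q$ be the density of $P_\emptyset$. Under Gaussian inputs, define $\iota_S(x_S,y)=\log(p(y|x_S)/q(y))$ for the whole block.

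By the Gaussian density formula, $\iota_S-N_0I_S$ is a difference of two quadratic forms, each with law $\mathrm{Gamma}(N_0m',1)$. Bernstein's inequality gives
$$\Pr[|\iota_S-N_0I_S|>N_0g/4]\le\beta\triangleq4e^{-cN_0g^2/n}.\tag{7}$$
Draw all codeword entries independently from $\mathcal{CN}(0,\gamma)$. Let $L_S$ be the product of the codebook sizes in $S$.

**Hiding.** Fix a nonempty $S\subsetneq[n]$. The density ratio $dP_S/dP_\emptyset$ is the average of $e^{\iota_S(x_S,y)}$ over the $L_S$ codeword tuples. Call a tuple *typical* for $y$ if $\iota_T\le N_0(I_T+g/4)$ for every nonempty $T\subseteq S$. Split the ratio as $Z(y)+Z'(y)$, where $Z$ collects the typical terms. Averaging over codebooks, $\mathbb E[Z+Z']=1$, and (7) gives $\int q\,\mathbb EZ'\le2^n\beta$.

Fix $y$. Two terms of $Z$ with no common codeword are independent. Suppose instead that their indices agree exactly on $T\ne\emptyset$. Integrating $e^{\iota_S}$ over the second tuple's other codewords gives $e^{\iota_T}$. Typicality of the first tuple then bounds the expected product by $e^{N_0(I_T+g/4)}$. Such pairs form at most a $1/L_T$ fraction of all pairs. By (2),
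$$\operatorname{Var}Z(y)\le\sum_{\emptyset\ne T\subseteq S}\frac{e^{N_0(I_T+g/4)}}{L_T}\le2^ne^{-N_0g/4}.$$
Consequently,
$$\mathbb E\|P_S-P_\emptyset\|_1\le2^{n/2}e^{-N_0g/8}+2^{n+1}\beta .$$

**Detection.** Declare $S=[n]$ if some full codeword tuple has $\iota_{[n]}\ge N_0(I_{[n]}-g/4)$. By (7), the expected miss probability is at most $\beta$. Under $P_\emptyset$, each $e^{\iota_{[n]}}$ has mean one. Markov's inequality and (2) bound the false-alarm probability by
$$L_{[n]}e^{-N_0(I_{[n]}-g/4)}\le2^ne^{-N_0g/4}.$$
For any other proper $S$, it increases by at most $\mathrm{TV}(P_S,P_\emptyset)$.

**Fixing the codebooks.** The expected sum of all these errors is at most $C4^ne^{-cN_0g^2/n}\le\eta/4$. Their sum is therefore at most $\eta$ with probability at least $3/4$. Every codebook has mean energy at most $2\gamma N_0$, except with total probability $ne^{-cN_0}<1/4$. Some realization has both properties. ∎

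## APPENDIX C
## PROOF OF THE LOWER BOUNDS IN THEOREM 4.1

For a zero-AN protocol, define
$$A_i=\|h_i\|^2\sum_t|x_{i,t}(u_i,V_{<t})-x_{i,t}(0,V_{<t})|^2 .$$
By the chain rule, $\mathbb E_uA_i$ is the Kullback–Leibler divergence between the views on $u$ and on $u$ with $u_i$ replaced by zero. Thus $\rho$-zCDP implies
$$\mathbb E_uA_i\le\rho\quad\text{for all }i,u.\tag{8}$$
Steps 1 and 2 use only (8). Write $\tau=\sqrt{d/\rho}$ and $K=K(\tau)$.

**Step 1: Comparison with parallel channels.** We reduce to a Fisher information argument of the kind used in local DP [21]. Fix $\nu\in\mathcal F$ with support $\mathcal A$, and $v\in[0,1]^{\mathcal A}$. WDs outside $\mathcal A$ hold zero. For $i\in\mathcal A$, let $u_{ij}=\sigma_{ij}/\sqrt d$, where the signs $\sigma_{ij}$ are independent with means $v_i\vartheta_j$.

Give the BS the parallel outputs
$$\tilde y_{i,t}=\nu_i^{-1/2}\|h_i\|x_{i,t}+\tilde z_{i,t},\qquad i\in\mathcal A,$$
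with independent unit noises. The matrix $B=[\sqrt{\nu_i}e_i]_{i\in\mathcal A}$ is a contraction. The BS can therefore generate $y_t$ from $B\tilde y_t$ by adding $\mathcal{CN}(0,I-BB^H)$ noise and the known signals of the other WDs. Call this enlarged view $\widetilde V$.

Fix $\vartheta$. The likelihood of $\widetilde V$ factors over WDs, so their inputs remain independent given $\widetilde V$. Hence the variables $\Delta_{ij}=\mathbb E[\sigma_{ij}|\widetilde V]-v_i\vartheta_j$ are uncorrelated across $i$. Comparing with the input $u_i=0$ gives
$$I(u_i;\widetilde V)\le I(u_i;\widetilde V|u_{-i})\le\mathbb EA_i/\nu_i\le\rho/\nu_i .$$
Pinsker's inequality and independence of the coordinates now yield
$$\sum_j\mathbb E\Delta_{ij}^2\le2\sum_jI(\sigma_{ij};\widetilde V)\le2\rho/\nu_i.\tag{9}$$
The score of $\widetilde V$ for $\vartheta_j$ is $\sum_iv_i\Delta_{ij}/(1-v_i^2\vartheta_j^2)$. Thus $\operatorname{tr}\mathcal I\le4\rho\sum_iv_i^2/\nu_i$.

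Given $\vartheta$, the sum $s$ has mean $(\sum_iv_i)\vartheta/\sqrt d$ and total variance at most $|\mathcal A|$. Lemma A.2 and the triangle inequality give
$$\text{error}\ \ge\ \frac{\sum_iv_i}{2\sqrt{\pi^2+\tau^{-2}\sum_iv_i^2/\nu_i}}-\sqrt{|\mathcal A|}.\tag{10}$$
Taking a single WD with $\nu_i=1$ and $\vartheta=0$ in (9) also gives
$$\text{error}^2\ge1-2\rho/d\ge1/2.\tag{11}$$

**Step 2: Reducing the number of WDs.** By (11), we may assume that $K$ exceeds a large universal constant. Scaling a maximizer for $\chi$ in (5) gives $K\ge\min\{\chi,\tau\sqrt\chi\}$. Hence $\chi\le K+K^2/\tau^2$.

Let $(v,\nu)$ attain (5). Discard the indices with $v_i=0$ or $v_i/\nu_i>\tau^2$. This removes at most $1$ from $\sum_iv_i$, leaving a sum $K'\ge K-1\ge300$. For the remaining indices, set $p_i=\max\{v_i,\nu_i\}\le1$ and
$$b_i=\left(\sqrt{\frac{\nu_i}{p_i}}\,e_i,\ \ \frac{v_i}{\tau\sqrt{p_i\nu_i}},\ \ \frac1{\sqrt{K+\chi}},\ \ \sqrt{\frac{300v_i}{p_iK'}}\right)\in\mathbb C^{m+3}.$$
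Then $\|b_i\|^2\le4$. The first three diagonal blocks of $\sum_ip_ib_ib_i^H$ have norm at most $1$, and the last equals $300$. The whole matrix thus has norm at most $303$.

Apply Lemma A.1 with $\xi_i\sim\mathrm{Bernoulli}(p_i)$. The deviation is at most $8\sqrt{303}<150$, so the selected set $\mathcal A$ satisfies
$$\sum_{\mathcal A}\frac{\nu_i}{p_i}e_ie_i^H\preceq151I,\quad\sum_{\mathcal A}\frac{v_i^2}{p_i\nu_i}\le151\tau^2,\quad|\mathcal A|\le151(K+\chi),\quad\sum_{\mathcal A}\frac{v_i}{p_i}\ge\frac{K'}2 .$$
Use (10) on $\mathcal A$ with $v_i/p_i$ and $\nu_i/(151p_i)$ in place of $v_i$ and $\nu_i$. The error is at least
$$cK-C\sqrt{K+K^2/\tau^2}.$$
This is at least $cK/2$ once $K$ and $\tau$ exceed universal constants.

**Step 3: Approximate DP.** We may increase $\delta$ to $c_0(\epsilon/n)^4$, with $c_0$ a small constant. Let $L$ be the log-likelihood ratio of the two views defining $A_i$, with densities $p,p'$. The Gaussian moment generating function gives $\mathbb E_ue^{A_i/4-L/2}=1$.

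Where $p\ge p'$, we have
$$(\sqrt p-\sqrt{p'})^2\le(e^{\epsilon/2}-1)^2p'+(p-e^\epsilon p')^+ .$$
Adding the symmetric bound and using DP gives $1-\mathbb E_ue^{-L/2}\le\epsilon^2/2+\delta$. DP also gives $\Pr_u[L>2]\le2\delta$. It follows that
$$\mathbb E_u\big[(e^{A_i/4}-1)\mathbb 1\{L\le2\}\big]\le e(\epsilon^2/2+\delta)\le2\epsilon^2 .$$
With $a=4\log(1+1/\delta)$, we obtain
$$\Pr_u[A_i>a]\le4\delta,\qquad\mathbb E_u\min\{A_i,a\}\le8\epsilon^2+2a\delta .$$

Modify the protocol so that WD $i$ permanently switches to its behavior on input zero just before $A_i$ would exceed $a$. The two executions differ with probability at most $4n\delta$. The modified protocol therefore satisfies (8) with $\rho=9\epsilon^2$, since $6na\delta\le\epsilon^2$ for small $c_0$.

After projecting $\hat s$ onto the ball of radius $n$, the modification increases the squared error by at most $16n^3\delta\le16c_0$. Apply Steps 1 and 2, and use (11) to absorb this increase. Finally, $K(\tau/3)\ge K(\tau)/3$. ∎

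## APPENDIX D
## PROOF OF THEOREM 5.1, PART 1

We use a dependence-balance argument [22] with a secrecy monotone from [23]. For independent $X_1,\dots,X_n$, define
$$\Gamma(X)=\sum_iI(X_i;V|X_{-i})-I(X;V)=\sum_iI(X_i;X_{>i}|V,X_{<i}).$$
The second expression cannot increase when $X_n$ is replaced by a function of itself. The first is symmetric, so the same holds for every $X_i$.

Let $q=\lceil1/(3\zeta)\rceil$, and draw the inputs independently and uniformly from $3\zeta\{0,\dots,q-1\}^k$. Let $X_i$ consist of $w_i$ and WD $i$'s coins. Then
$$\Gamma(X)\ge\Gamma(w)=\mathsf H(w|V)-\sum_i\mathsf H(w_i|V,w_{-i}).$$
Rounding $\hat s$ recovers $s$ except with probability $\eta$. By Fano's inequality, each subtracted term is at most $\eta k\log q+\log2$.

Couple $V$ with its simulation and condition on whether they agree. This gives
$$\mathsf H(w|V)\ge\mathsf H(w|s)-\eta nk\log q-\log2 .$$
Since $\mathsf H(w|s)\ge nk\log q-k\log(nq)$,
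$$\Gamma(X)\ge(n-1-2n\eta)k\log q-k\log n-(n+1)\log2.\tag{12}$$

Conditionally on the past view, slot $t$ increases $\Gamma(X)$ by $\sum_iI(X_i;y_t|X_{-i})-I(X;y_t)$. Each term with $i\notin S$ is at most $\log(1+\|h_i\|^2\mathbb E|x_{i,t}|^2)$. Also, $I(X;y_t)\ge I(X_S;y_t|X_{S^c})$.

Now condition on $X_{S^c}$ as well. A sufficient statistic for $y_t$ is $o=x_{S,t}+\xi$, where $\xi\sim\mathcal{CN}(0,(\mathbf H_S^H\mathbf H_S)^{-1})$. For $i\in S$,
$$I(X_i;o|X_{-i})\le\mathsf h(o_i|o_{-i})-\mathsf h(\xi_i|\xi_{-i}),$$
while $I(X_S;o)=\mathsf h(o)-\mathsf h(\xi)$. Because $\sum_i\mathsf h(o_i|o_{-i})\le\mathsf h(o)$, the remaining increment is at most
$$\mathsf h(\xi)-\sum_{i\in S}\mathsf h(\xi_i|\xi_{-i})=-\log\det G_{SS}.$$
Sum over slots, apply Jensen's inequality, and combine with (12) and $2n\le4(n-1)$. ∎

## APPENDIX E
## PROOF OF THEOREM 5.1, PART 2

The scheme combines discrete Gaussian masking [24] with Diophantine separation, as in real interference alignment [25]. Constants here may depend on $\mathbf H$ and $\kappa$.

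**Scheme.** Each WD inverts its coefficient $h_{i,1}$ at the first antenna. The effective channel matrix $A$ then has first row $\mathbf 1^T$. Fix $\kappa<\kappa'<\frac{n-m}{n-1}$, and set
$$Q=\tfrac P2\min_i|h_{i,1}|^2,\qquad\lambda=Q^{\kappa'/2}.$$
Regard $w_i\in[0,1]^2$ as a complex number, and let $a_i=\lambda w_i/(2n)$. WD $i$ draws $x_i\in a_i+\lambda\mathbb Z[\mathrm i]$ with probability proportional to $e^{-|x_i|^2/Q}$. Since $\lambda^2=o(Q)$, we have $\mathbb E|x_i|^2=(1+o(1))Q$, which meets the power constraint.

Modulo $\lambda\mathbb Z[\mathrm i]$, the first antenna observes $\sum_ia_i+z_1$. Reduce this into $[-\lambda/4,3\lambda/4)^2$ and multiply by $2n/\lambda$. The error exceeds $\zeta=P^{-\kappa/2}$ with probability at most $e^{-(\zeta\lambda/2n)^2}\le e^{-P^c}$.

**Secrecy.** Define
$$\Theta_\Sigma(v)=\sum_{\ell\in\mathbb Z[\mathrm i]^n}e^{-\pi^2\ell^H\Sigma\ell/\lambda^2}\,e^{2\pi\mathrm i\operatorname{Re}(\ell^Hv)/\lambda}.$$
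Let $\Sigma=(Q^{-1}I+A^HA)^{-1}$, and let $\varphi$ be the density of $\mathcal{CN}(0,I+QAA^H)$. Completing the square and applying Poisson summation gives
$$p(y|a)=\varphi(y)\,\frac{\Theta_\Sigma(a-\Sigma A^Hy)}{\Theta_{QI}(a)}.$$
The denominator is $1+O(e^{-P^c})$ uniformly in $a$. The terms with $\ell\in\mathbb Z[\mathrm i]\mathbf 1$ depend on $a$ only through its sum. Inputs with equal sums therefore give views within TV distance $O(\mathcal E+e^{-P^c})$, where
$$\mathcal E=\sum_{\ell\notin\mathbb Z[\mathrm i]\mathbf 1}e^{-\pi^2\ell^H\Sigma\ell/\lambda^2}.$$
The simulator runs the protocol on $w_i=s/n$. It remains to bound $\mathcal E$.

Let $U=\operatorname{range}(A^H)$, which contains $\mathbf 1$. Choose $\omega>\frac{m-1}{n-m}$ with $\frac1{1+\omega}>\kappa'$. To prove an almost-everywhere statement, we may take the last $m-1$ rows of $A$ to be standard Gaussian. Then $U\cap\mathbf 1^\perp$ is a uniformly random subspace of $\mathbf 1^\perp$, of complex codimension $n-m$.

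The projections $\ell'$ of $\mathbb Z[\mathrm i]^n$ onto $\mathbf 1^\perp$ form a lattice of real rank $2(n-1)$. For $\ell'\ne0$,
$$\Pr[\operatorname{dist}(\ell',U)\le\|\ell'\|^{-\omega}]\le C\|\ell'\|^{-2(1+\omega)(n-m)}.$$
These probabilities are summable, and each distance is almost surely positive. By the Borel–Cantelli lemma, almost every channel satisfies $\operatorname{dist}(\ell,U)\ge c\|\ell\|^{-\omega}$ for all $\ell\notin\mathbb Z[\mathrm i]\mathbf 1$.

The matrix $\Sigma$ acts as $QI$ on $U^\perp$, and $\Sigma\succeq cI$ for $Q\ge1$. For these $\ell$,
$$\ell^H\Sigma\ell\ge c\max\{Q\|\ell\|^{-2\omega},\|\ell\|^2\}\ge\tfrac c2\big(Q^{1/(1+\omega)}+\|\ell\|^2\big).$$
Hence $\mathcal E\le C\lambda^{2n}\exp(-cQ^{1/(1+\omega)-\kappa'})$. After decreasing $c$, both the decoding error and the leakage are at most $e^{-P^c}$ for large $P$. ∎
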